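\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\hP}{\widehat{\mathbb{P}}}
\newcommand{\mh}{\widehat{m}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\err}{\operatorname{err}}

\title{A Sharp Threshold for Horizon-Free $K$-Nearest-Neighbor Resampling in Stochastic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
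\maketitle

\begin{abstract}
Nearest neighbor resampling turns logged episodes of a controlled system into a simulator for a new policy. Giegrich, Oomen and Reisinger proved its consistency for a fixed horizon and a number $K$ of neighbors that grows with the data. We determine when a fixed $K$ can be trusted at all horizons at once, including the infinite one. Suppose that the state has dimension $D$ and that the noise has dimension $\alpha$, in the sense that the next state falls in any ball of radius $r$ with probability $O(r^\alpha)$. Under a coverage condition, the resampler is consistent uniformly in the horizon for all continuous ergodic systems of this kind if and only if $K>D/\alpha$. Thus two neighbors suffice for full-rank noise. For $2\le K<D/\alpha$ there is a uniformly ergodic system on which every simulated path collapses onto a bounded number of data points. Above the threshold we prove error bounds for the average reward that do not depend on the horizon. For stable Lipschitz systems with $\alpha\ge1$, state-action dimension $d$ and $n$ logged transitions, a suitable $K$ gives the rate $n^{-1/(d+(2-\alpha)_+)}$ up to logarithms. No estimator has a better exponent, and for $\alpha\ge2$ a constant $K$ attains it. The guarantees apply to the unmodified algorithm on episodic data, with an unknown behavior policy and a deterministic target policy.
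\end{abstract}

\section{Introduction}

Off-policy evaluation (OPE) asks how a target policy would perform, given only data collected under another policy. In stochastic control the target is typically deterministic and the actions are continuous, so importance weights do not exist. Giegrich, Oomen and Reisinger \cite{gor23} proposed $K$-nearest neighbor resampling (KNNR) for this situation. At each step, KNNR finds the $K$ logged transitions closest to the current state and the target action, picks one at random, and continues from its recorded successor. The result is a simulator with no fitted model. It has been applied to limit order books \cite{gor24}. Its uncontrolled version is the bootstrap of Lall and Sharma \cite{ls96}, also known as the analogue Markov chain \cite{lucente}, which is used to generate series much longer than the observed record \cite{bb01}.

The theory in \cite{gor23} keeps the horizon fixed and lets $K\to\infty$. A simulated path then rarely meets the same transition twice, and each single step is already accurate. Neither property holds for a long simulation with few neighbors. The path reuses the data indefinitely, each step has an error of order one, and that error is repeated at every visit. Long-run averages are governed by the recurrent classes of a sparse random graph, so a handful of data points can determine them. This leaves two basic questions about the method: for how long can it be run, and how many neighbors does it need?

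We show that it can be run forever as soon as
\begin{equation}\label{eq:threshold}
K>\frac{D}{\alpha}=\frac{\text{dimension of the state}}{\text{dimension of the noise}},
\end{equation}
and that this condition cannot be improved. The threshold has a simple explanation. If neighbors are found at distance $b$, the state space splits into about $b^{-D}$ cells, each served by $K$ transitions. A cell is a trap if all $K$ successors fall back into it, which can have probability of order $b^{K\alpha}$. Traps therefore disappear exactly when $K\alpha>D$. The main work is to prove that nothing else goes wrong: under \eqref{eq:threshold} the errors of the individual steps cancel, from every initial state and at all large times.

\begin{table}[tbhp]
\footnotesize
\caption{Guarantees for nearest neighbor methods. Rates omit logarithms. The result of \cite{zl23} concerns the optimal $Q$-function in the supremum norm, and the others concern a value. The rate in the last row is for $\alpha\ge1$ and the choice of $K$ in \eqref{eq:K}.}\label{tab:results}
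\begin{center}
\begin{tabular}{|l||c|c|c|c|}\hline
Reference & Data & Horizon & Neighbors & Rate\\ \hline
Giegrich et al.\ \cite{gor23} & episodes & fixed & $K\to\infty$ & none\\
Portier et al.\ \cite{pty23} & iid & one step & $K=1$ & $n^{-1/d}+n^{-1/2}$\\
Zhao \& Lai \cite{zl23} & one trajectory & discounted & $K\asymp n^{2/(d+2)}$ & $n^{-1/(d+2)}$\\
This paper & episodes & all $T\le\infty$ & $K>D/\alpha$, sharp & $n^{-1/(d+(2-\alpha)_+)}$\\ \hline
\end{tabular}
\end{center}
\end{table}

\paragraph{Contributions}
\begin{enumerate}
\item We prove that \eqref{eq:threshold} is necessary and sufficient for consistency uniformly in the horizon over the class of systems considered. Below the threshold we exhibit a complete collapse of the simulator (Theorem \ref{thm:threshold}).
\item We give error bounds that hold simultaneously for all horizons and for large families of target policies (Theorem \ref{thm:rate}). For $\alpha\ge1$ they attain the minimax exponent (Theorem \ref{thm:minimax}). In particular, for $\alpha\ge2$ the best exponent is reached with a constant number of neighbors.
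\item The positive results follow from an averaging theorem for resampled paths (Theorem \ref{thm:avg}). It plays the role that the extension of Stone's theorem plays in \cite{gor23}, and it needs neither continuity nor ergodicity.
\end{enumerate}

\paragraph{Related Work}
Table \ref{tab:results} lists the closest results. Stitching logged transitions into artificial trajectories for OPE was introduced in \cite{fonteneau}. There each transition is used once, so the simulation cannot be longer than the data. Infinite horizons have been treated with kernel weights \cite{og02,pp02} and with nearest neighbors \cite{zl23}. These analyses use neighborhoods with a growing number of points, so that the one-step estimate converges. Doubly robust kernel estimators for deterministic policies \cite{ku20} require estimated $Q$-functions and density ratios. For a single step, it is known that a fixed number of matches suffices to estimate an average \cite{ai06,sharpnack,pty23}, and no threshold appears. Lucente et al.\ \cite{lucente} point out that the analogue Markov chain of a given data set may fail to be ergodic, and they check their output for this afterwards.

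Our method is indebted to work on random walks on sparse random digraphs \cite{abp20,bcs18}. In those models the edges go to essentially uniform targets, and out-degree two is enough. From Bordenave, Caputo and Salez \cite{bcs18} we take the device of computing high moments by running many walks and counting their collisions. The reduction to good starting points is used there and goes back to Lubetzky and Sly \cite{ls10}. Our graph differs in that its edges may be concentrated near their origin, its nearby vertices share neighbors, and its edges are dependent within episodes. For the last difficulty we build on the idea in \cite{gor23} of altering the part of an episode that follows a selected transition. The minimax bound uses mixtures with matching moments, a standard tool in functional estimation; see \cite{ma21,robins09} for related constructions.

\section{Description of Algorithm}\label{sec:algo}

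\paragraph{Notation}
We write $B(z,r)$ for a closed ball, $\|g\|$ for the supremum norm, $\Lip(g)$ for the Lipschitz constant and $\|G\|_q$ for the $L^q$ norm of a random variable. The unit torus $\TT^k$ carries the maximum metric.

\paragraph{Setting}
The state space $\X$ and the action space $\U$ are compact metric spaces of diameter at most one. We give $S=\X\times\U$ the maximum metric and denote all these metrics by $\rho$. The system is a Markov kernel $P$ from $S$ to $[0,1]\times\X$, which produces a reward $R$ and a next state $Y$.

The data consist of independent episodes with $n$ transitions in total. Their lengths are deterministic and at most $H=\lceil\log n\rceil^2$. Let $\I$ index the transitions. We write $i\preceq j$ if $i$ and $j$ lie in the same episode and $j$ is not earlier than $i$, and $i\prec j$ if moreover $i\ne j$. The transition following $i$ in its episode, if any, is $i^+$. Transition $j$ consists of $Z_j=(X_j,U_j)$, $R_j$ and $Y_j$, with $X_{j^+}=Y_j$. Given its episode up to and including $Z_j$, the pair $(R_j,Y_j)$ has law $P(\cdot\mid Z_j)$. The behavior policy is unknown and may depend on the episode and its history. Let $\mu_n=n^{-1}\sum_j\operatorname{Law}(Z_j)$.

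The target is a Borel feedback policy $u:\X\to\U$, and we write $\bar x=(x,u(x))$. Define
\[
Q_1(z)=\int r\,P(dr,dy\mid z),\qquad Q_{t+1}(z)=\int Q_t(\bar y)\,P(dr,dy\mid z),\qquad m_T(x)=\frac1T\sum_{t=1}^TQ_t(\bar x).
\]
Thus $m_T(x)$ is the expected average reward of $u$ over $T$ steps from $x$. For a known initial law $\nu_0$ we put $m_T(\nu_0)=\int m_T\,d\nu_0$.

\paragraph{$K$-Nearest Neighbor Resampling}
For $z\in S$, let $N(z)$ consist of the $K$ indices $j$ with the smallest $\rho(z,Z_j)$. Ties are broken by a fixed order on $\I$. Algorithm \ref{alg:knnr} generates one resampled path as in \cite{gor23}.

\begin{algorithm}
\renewcommand{\thealgorithm}{KNNR}
\caption{One resampled path \cite{gor23}}\label{alg:knnr}
\textbf{Input:} data; policy $u$; number of neighbors $K$; initial state $\xi_0$; horizon $T$
\begin{algorithmic}[1]
\FOR{$t$ from $1$ to $T$}
\STATE Draw $J_t$ uniformly from $N(\bar\xi_{t-1})$
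\STATE $\xi_t\gets Y_{J_t}$
\ENDFOR
\end{algorithmic}
\textbf{Output:} $T^{-1}\sum_{t=1}^TR_{J_t}$
\end{algorithm}

Let $\hP_x$ and $\hE_x$ denote probability and expectation given the data when $\xi_0=x$. We use the subscript $\nu_0$ when $\xi_0\sim\nu_0$. The estimator is
\[
\mh_T(x)=\frac1T\sum_{t=1}^T\hE_xR_{J_t},\qquad \mh_\infty(x)=\lim_{T\to\infty}\mh_T(x),
\]
and likewise for $\nu_0$. The limit exists because $(J_t)$ is a finite Markov chain.

\begin{rem}
Averaging $l$ resampled paths adds a Monte Carlo error of variance at most $1/(4l)$, whatever $T$ is. We therefore study $\mh_T$ itself. The horizon $T$ is unrelated to the length of the logged episodes.
\end{rem}

\section{Horizon-free consistency of $K$-nearest neighbor resampling}\label{sec:theory}

We state the assumptions and the threshold theorem, then the error bounds, and finally the averaging theorem on which the positive results rest.

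\begin{ass}\label{ass:dim}
There are constants $A\ge1$ and $0<\alpha\le D\le d$, and a set $\Gamma\subset S$ containing the graph of $u$, such that the following holds for all $n$ and $0<r\le1$.
\begin{enumerate}
\item For all $y\in\X$ and $z\in S$, $P(Y\in B(y,r)\mid z)\le Ar^\alpha$ and $\nu_0(B(y,r))\le Ar^\alpha$.
\item The set $\Gamma$ is covered by at most $Ar^{-D}$ balls of radius $r$ with centers in $\Gamma$.
\item For all $z\in\Gamma$, $A^{-1}r^d\le\mu_n(B(z,r))\le Ar^d$.
\end{enumerate}
\end{ass}

For a single Lipschitz policy one takes $\Gamma$ to be its graph, and $D$ is the dimension of the state. The third condition holds when the logged state-action pairs have a density bounded above and below on a $d$-dimensional cube or torus. Finite action sets correspond to $d=D$. The law of the state-action pair under the target policy may be singular with respect to $\mu_n$.

\begin{ass}\label{ass:erg}
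Each $Q_t$ is continuous, and $m_T(x)$ converges uniformly in $x$ to a constant $m_\infty$.
\end{ass}

This holds if $Q_1$ and $u$ are continuous, the state kernel is weakly continuous, and the controlled chain has a unique invariant law. No rate of mixing and no representation by continuous random maps is required. For error bounds we use a quantitative version.

\begin{ass}\label{ass:lip}
$\sum_{t\ge1}\Lip(Q_t)\le A$.
\end{ass}

Assumption \ref{ass:lip} implies Assumption \ref{ass:erg}, because the intervals $[\inf Q_t,\sup Q_t]$ are nested and their lengths tend to zero. We say that KNNR is \emph{horizon-free consistent} if, in probability as $n\to\infty$,
\[
\sup_{1\le T\le\infty}|\mh_T(\nu_0)-m_T(\nu_0)|+\sup_{x\in\X}|\mh_\infty(x)-m_\infty|\longrightarrow0 .
\]

\begin{thm}\label{thm:threshold}
Let $K$ be fixed.
\begin{enumerate}[label=(\alph*)]
\item If $K>D/\alpha$, then KNNR is horizon-free consistent under Assumptions \ref{ass:dim} and \ref{ass:erg}.
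\item For all integers $1\le D\le d$ and all $\alpha\in(0,D]$, there is a uniformly ergodic system that satisfies Assumptions \ref{ass:dim}--\ref{ass:lip}, has $m_\infty>0$, and has the following property. If $K\le D/\alpha$, then
\[
\liminf_{n\to\infty}\PP\big(\mh_\infty(x)=0\text{ for some }x\big)>0 .
\]
\item For the same system and $2\le K<D/\alpha$, there is a constant $w_0$ such that, with probability tending to one, every recurrent class of $(J_t)$ has fewer than $w_0$ elements and $\mh_\infty(x)=0$ for every $x$.
\end{enumerate}
\end{thm}

\subsection{Rates of Convergence}

Put
\[
b=(K/n)^{1/d},\qquad \sigma=b^\alpha+\sqrt{b^\alpha/K}.
\]
In this subsection and the next, $a$, $\gamma$ and $n_0$ are positive constants that depend only on $(A,\alpha,D,d)$.

\begin{thm}\label{thm:rate}
Let Assumptions \ref{ass:dim} and \ref{ass:lip} hold, $n\ge n_0$ and $D/\alpha<K\le\sqrt n$. With probability at least $1-n^{-\gamma}$, for all $1\le T\le\infty$ and all $x\in\X$,
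\begin{align*}
|\mh_T(\nu_0)-m_T(\nu_0)|&\le(\log n)^a\,(b+\sigma),\\
|\mh_T(x)-m_T(x)|&\le(\log n)^a\,(b+\sigma+1/T).
\end{align*}
With the same probability, the bounds hold simultaneously for any prescribed family of at most $n^{(\log n)/2}$ policies that satisfy the assumptions with the same $\Gamma$ and the same constants.
\end{thm}

For $\alpha\ge1$, set
\begin{equation}\label{eq:K}
\beta=\frac1{d+(2-\alpha)_+},\qquad K_0=\lfloor D/\alpha\rfloor+1,\qquad K=\max\big\{K_0,\lfloor n^{(2-\alpha)_+\beta}\rfloor\big\}.
\end{equation}
Then $K\le\sqrt n$ for large $n$, and $b+\sigma=O(n^{-\beta})$. This exponent is optimal.

\begin{thm}\label{thm:minimax}
Let $D\le d$ be integers and $0<\alpha\le D$. Take $\X=\TT^D$, $\U=\TT^{d-D}$, $u\equiv0$ and $\nu_0$ uniform. Let $\mathcal P$ be the class of systems and sampling schemes that satisfy Assumptions \ref{ass:dim} and \ref{ass:lip} with a sufficiently large fixed $A$. For every $\eta>0$,
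\[
\liminf_{n\to\infty}\ \inf_{\widetilde m}\ \sup_{\mathcal P}\ \PP\big(|\widetilde m-m_\infty|\ge n^{-\beta-\eta}\big)\ge\tfrac12 ,
\]
where the infimum is over all estimators.
\end{thm}

\begin{rem}
Theorem \ref{thm:rate} has three direct consequences. Normalized discounted values are convex combinations of the $m_T(\nu_0)$, so they obey the first bound for all discount factors at once. The stationary mean of any recurrent class equals $\mh_\infty(Y_j)$ for $j$ in the class, so the time average along almost every single infinite path obeys the bound as well. Finally, the policy in the family that maximizes $\mh_T(\nu_0)$ is optimal in that family up to twice the bound. For this use one may take $\Gamma=S$ when the data cover all of $S$, and the condition becomes $K>d/\alpha$.
\end{rem}

\subsection{Averaging along Resampled Paths}

An \emph{innovation} is a bounded measurable function $g(z,r,y)$ with $\int g(z,r,y)P(dr,dy\mid z)=0$ for every $z$. We abbreviate $g(j)=g(Z_j,R_j,Y_j)$. An innovation has mean zero at every time along a true path. The next theorem says that this remains nearly true along a resampled path, however often the data have been reused. For an integer $L$, put
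\[
\err(g)=\max\Big\{\sup_{t\ge1}|\hE_{\nu_0}g(J_t)|,\ \sup_{x\in\X}\sup_{t>2L}|\hE_xg(J_t)|\Big\}.
\]

\begin{thm}\label{thm:avg}
Let Assumption \ref{ass:dim} hold, $n\ge n_0$ and $D/\alpha<K\le\sqrt n$. There are an integer $L\le(\log n)^a$ and an event $\Omega_0$ of probability at least $1-n^{-\gamma}$, neither depending on $u$, with the following property. For every sequence of innovations $g_1,g_2,\dots$,
\[
\PP\Big(\Omega_0\cap\Big\{\sum_k\err(g_k)>(\log n)^a\sigma\sum_k\|g_k\|\Big\}\Big)\le n^{-\log n}.
\]
\end{thm}

The proof has three steps. We first show that a fixed fraction of the transitions serving any small region leave it (Section \ref{sec:small}). This is where $K>D/\alpha$ enters. We then show that the successor of a transition is almost a fresh sample, as long as the rest of its episode has not been used (Section \ref{sec:free}). Finally, a high moment bound controls the paths that never re-enter an episode, and we show that every path soon reaches a point from which re-entry is unlikely (Section \ref{sec:avg}).

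\section{Examples}\label{sec:examples}

We work out the threshold for three types of system. In each, $\nu_0$ has a bounded density.

\paragraph{Full-Rank Noise}
Let $\X=[0,1]^D$ and $\U=[0,1]^{d-D}$. Suppose that the initial states, the behavior actions and the next states have conditional densities bounded above and below. Suppose also that $u$ and $Q_1$ are Lipschitz and that the state kernel is Lipschitz in total variation. Then $\Lip(Q_{t+1})$ is at most a constant times the oscillation of $Q_t$, which decays geometrically. All assumptions hold with $\alpha=D$, so $K=2$ suffices in every dimension. For $D=2$ and $d=3$, the dimensions of the regulator studied in \cite{gor23}, two neighbors give the rate $n^{-1/3}$ at every horizon. The usual regression choice $K\asymp n^{2/(d+2)}$ has the larger matching radius $n^{-1/5}$.

\paragraph{Event-Driven Systems}
In a queueing network or an order book, an event changes few coordinates of the state. As a continuous model, let each step redraw one randomly chosen coordinate of $x\in\TT^D$ uniformly, and let the $Z_j$ be independent and uniform. Then $\alpha=1$, so $K=D+1$ suffices. A transition that starts in a ball of radius $r<1/2$ stays in it with probability $2r$. With the reward $(\rho(X,Y)-1/4)_+$, the proof of Theorem \ref{thm:threshold}(b) applies unchanged. This system therefore needs exactly $D+1$ neighbors.

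\paragraph{Lagged Time Series}
Consider a stationary Markov series of order $D$ on $[0,1]$, with a Lipschitz conditional density that is bounded above and below. Take the last $D$ values as the state and a Lipschitz function of the state as the reward. This is the setting of \cite{ls96}, with uniform weights on the neighbors. Here $\alpha=1$ and $d=D$. If only one long record is available, cut it into blocks of length $H$ separated by gaps of length $C\log n$. By Doeblin's condition for $D$ steps, the blocks are within total variation $1/n$ of independent episodes when $C$ is large. After a vanishing fraction of the record is discarded, $D+1$ neighbors thus give a simulator that is valid for arbitrarily long series.

\section{Proofs}\label{sec:proofs}

Constants $c,C>0$ and those implicit in $O(\cdot)$ depend only on $(A,\alpha,D,d)$, and $n$ is large. Besides $H$ we use the parameters
\begin{gather*}
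\lambda=\lceil\log n\rceil,\qquad q=2\lambda^2,\qquad h=(K\lambda^6/n)^{1/d},\qquad\delta=Ah^\alpha,\\
L=\lambda^{a_0},\qquad M=4qL,\qquad p=2M^2H\delta/K .
\end{gather*}
The integer constant $a_0$ is chosen large enough for Lemma \ref{lem:escape} and Proposition \ref{prop:good}. Since $h\le n^{-1/(3d)}$, we have $4MH\delta\le1$ and $p\le1$. In Sections \ref{sec:small}--\ref{sec:values}, Assumption \ref{ass:dim} holds, $K_0\le K\le\sqrt n$, and we fix constants $\kappa$ and $\theta$ with
\[
D/\alpha<\kappa<\theta K_0<K_0 .
\]
For $i\in\I$, we write $\hP_i$ for the law of the path with $J_0=i$ and $\xi_0=Y_i$.

\subsection{Escape from Small Sets}\label{sec:small}

Let $F\subset\Gamma$ be finite. A transition $j$ \emph{returns to} $F$ if $Z_j$ is within $3h$ of $F$ and, for some $j'\succeq j$, the state $Y_{j'}$ is within $3h$ of the state component of a point of $F$.

\begin{lem}\label{lem:return}
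For $w\ge0$ there is an event $\Omega_w$, not depending on $u$, on which
\begin{enumerate}[label=(\roman*)]
\item $\rho(z,Z_j)\le h$ for all $z\in\Gamma$ and $j\in N(z)$;
\item at most $\kappa|F|+w$ transitions return to $F$, for every $F\subset\Gamma$ with $K|F|\le e^{\sqrt\lambda}$.
\end{enumerate}
Moreover, $\PP(\Omega_0^c)\le n^{-c}$ and $\PP(\Omega_{\lambda^3}^c)\le n^{-q}$.
\end{lem}

\begin{proof}
Let $\Gamma'\subset\Gamma$ be an $h/2$-net with at most $Ch^{-D}\le Cn$ points. For $z\in\Gamma'$ and $r\in\{h/2,4h\}$, the number of $Z_j$ in $B(z,r)$ is a sum over episodes of independent variables in $[0,H]$. Its mean lies between $cK\lambda^6$ and $CK\lambda^6$. By Chernoff's bound, outside an event of probability $e^{-c\lambda^4}$,
\begin{equation}\label{eq:counts}
|\{j:Z_j\in B(z,h/2)\}|\ge K,\qquad|\{j:Z_j\in B(z,4h)\}|\le CK\lambda^6\qquad\text{for all }z\in\Gamma'.
\end{equation}
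This gives (i). It suffices to prove (ii) for $F\subset\Gamma'$, with $4h$ in place of $3h$ in the definition of a return.

Fix such an $F$ and read the data episode by episode. Call $j$ a visit if $Z_j$ is within $4h$ of $F$. Given everything read up to and including $Z_j$, a visit $j$ returns with probability at most $\pi=H|F|A(4h)^\alpha$. Whether it returns is known by the next visit. Indeed, if the next visit is in the same episode, then $j$ has returned, and otherwise the episode of $j$ is complete. Hence at least $k$ of the first $v$ visits return with probability at most $(v\pi)^k$. On \eqref{eq:counts} there are at most $v=CK\lambda^6|F|$ visits.

Choose $\alpha'<\alpha$ with $\kappa\alpha'>D$. Since $K|F|\le e^{\sqrt\lambda}$, we have $v\pi\le h^{\alpha'}$. The probability that \eqref{eq:counts} holds and some $F$ has more than $\kappa|F|+w$ returns is therefore at most
\[
\sum_{f\ge1}(Ch^{-D})^fh^{\alpha'(\kappa f+w)}\le Ch^{\kappa\alpha'-D+\alpha'w}.
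\]
Both probability bounds follow.
\end{proof}

\begin{lem}\label{lem:escape}
On $\Omega_{\lambda^3}$, for all $i\in\I$ and all $W\subset\I$ with $|W|\le2qHL$,
\[
\hP_i(J_1,\dots,J_L\text{ are distinct and lie in }W)\le n^{-q}.
\]
\end{lem}

\begin{proof}
Call $z\in\Gamma$ \emph{heavy} for $V\subset W$ if $|N(z)\cap V|\ge\theta K$. Let $V'$ be the set of $j\in V$ such that $\bar Y_j$ is heavy for $V$ and $j\in N(z)$ for some $z$ that is heavy for $V$. Take a maximal set $F$ of heavy points with mutual distances greater than $2h$. Their neighbor sets are disjoint by Lemma \ref{lem:return}(i), so $\theta K|F|\le|V|$. Every heavy point is within $2h$ of $F$, so every element of $V'$ returns to $F$. By Lemma \ref{lem:return}(ii),
\[
|V'|\le\phi|V|+\lambda^3,\qquad\text{where }\phi=\kappa/(\theta K_0)<1 .
\]
Put $W_0=W$, $W_{k+1}=W_k'$ and $\ell=\lceil\log(8qH)/\log(1/\phi)\rceil$. If $a_0\ge4$, then $|W_\ell|\le L/4+\lambda^3/(1-\phi)\le L/2$. Note that $\ell=O(\log\lambda)$ does not depend on $L$.

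Among the times $1\le t\le L$, let $O_k$ count those with $J_t\notin W_k$, and let $\Lambda_k$ count those at which $\bar\xi_{t-1}$ is not heavy for $W_k$. If $J_t\in W_k$ and both $\bar\xi_{t-1}$ and $\bar\xi_t$ are heavy for $W_k$, then $J_t\in W_{k+1}$. Hence
\[
O_{k+1}\le O_k+2\Lambda_k+1 .
\]
A step from a point that is not heavy lands in $W_k$ with probability less than $\theta$. Successive conditioning gives $\hE_i[2^{-O_k}(2/(1+\theta))^{\Lambda_k}]\le1$. So, outside an event of $\hP_i$-probability $\ell e^{-\lambda^4}\le n^{-q}$, we have $\Lambda_k\le C(O_k+\lambda^4)$ for all $k<\ell$. It follows that $O_\ell\le C^\ell(O_0+\lambda^4)$.

Choose $a_0$ so large that $L>2C^\ell\lambda^4$. A path with distinct indices in $W$ has $O_0=0$ and $O_\ell\ge L-|W_\ell|\ge L/2$. It must therefore belong to the exceptional event.
\end{proof}

\subsection{Free Transitions and Collisions}\label{sec:free}

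We adopt two conventions here and in Section \ref{sec:avg}. First, a path is killed instead of moving when it draws a neighbor at distance greater than $h$. It thus moves from $i$ to $j$ with probability $\chi(i,j)/K$, where
\[
\chi(i,j)=\mathbf 1\{j\in N(\bar Y_i),\ \rho(\bar Y_i,Z_j)\le h\}.
\]
We set $g(J_t)=0$ after killing. No killing occurs on any $\Omega_w$. Second, we add auxiliary indices $o_1,\dots,o_q$. Each forms an episode of its own, consists only of an independent state $Y_{o_v}\sim\nu_0$, and is never a neighbor.

For a set $E$ of directed edges $(i,j)$, with tail $i$ and head $j$, put $\chi_E=\prod_{(i,j)\in E}\chi(i,j)$. An index $i$ is \emph{free} in $E$ if no edge has a tail $\succeq i$ or a head $\succ i$. The \emph{future} of $i$ consists of $(R_i,Y_i)$ and all transitions $j\succ i$.

\begin{lem}\label{lem:free}
Let $|E|\le M$.
\begin{enumerate}[label=(\alph*)]
\item If $i$ is free in $E$ and $j\ne i^+$, then $\E[\chi_E\chi(i,j)]\le2\delta\,\E\chi_E$.
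\item Let $i_1,\dots,i_k\in\I$ be free in $E$ and lie in distinct episodes. Let $\Psi$ be a function of the data outside their futures with $|\Psi|\le1$, and let $g$ be an innovation with $\|g\|\le1$. Then
\[
\big|\E[\chi_E\,\Psi\,g(i_1)\cdots g(i_k)]\big|\le(4MH\delta)^k\,\E\chi_E .
\]
\end{enumerate}
\end{lem}

\begin{proof}
We begin with (b). Let $\mathcal G$ be generated by the data outside the $k$ futures. Given $\mathcal G$, the futures are independent and each $g(i_v)$ has mean zero. Since the $i_v$ are free, $Y_i$ and $Z_j$ are $\mathcal G$-measurable for every $(i,j)\in E$.

For $I\subset\{1,\dots,k\}$, define $\chi^I$ like $\chi_E$, but omit from the neighbor search all transitions $j\succ i_v$ with $v\notin I$. Then $\chi^I$ does not depend on the futures of the $i_v$ with $v\notin I$. Omitting competitors can only improve a rank, so $\chi^I\le\chi^\emptyset$.

Call the future of $i_v$ \emph{harmless} if none of the states $X_j$ with $j\succ i_v$ is within $h$ of $Y_i$ for a tail $i$ of $E$. In that case adding $v$ to $I$ does not change $\chi^I$. By Assumption \ref{ass:dim}.1, each future is harmless with conditional probability at least $1-MH\delta\ge1/2$. If all are harmless, then $\chi_E=\chi^\emptyset$. Hence
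\begin{equation}\label{eq:delete}
\E\chi^\emptyset\le2^k\,\E\chi_E .
\end{equation}

Let $\Delta=\sum_I(-1)^{k-|I|}\chi^I$. If some $v\notin I$, then $\E[\chi^I\Psi\,g(i_1)\cdots g(i_k)]=0$. We may therefore replace $\chi_E$ by $\Delta$ in the expectation to be bounded. Now $\Delta=0$ if some future is harmless, and $|\Delta|\le2^k\chi^\emptyset$ always. This gives the bound $(2MH\delta)^k\E\chi^\emptyset$, and (b) follows from \eqref{eq:delete}.

For (a), use the same construction with $k=1$ and $i_1=i$; the derivation of \eqref{eq:delete} also applies to an auxiliary index. We have $\chi_E\chi(i,j)\le\chi^\emptyset\mathbf 1\{\rho(Y_i,X_j)\le h\}$. Either $X_j$ is $\mathcal G$-measurable, or $j\succ i^+$ and $X_j$ is drawn from the state kernel after $Y_i$. In both cases $\PP(\rho(Y_i,X_j)\le h\mid\mathcal G)\le\delta$. Apply \eqref{eq:delete}.
\end{proof}

An \emph{exploration} starts from prescribed roots and adds edges one at a time. Each step selects a visited index $i$ by a rule that depends only on the list of edges so far. It then draws $j$ uniformly from $N(\bar Y_i)$, possibly after excluding some indices already drawn from $i$, as specified by the same rule. It adds the edge $(i,j)$ if $\chi(i,j)=1$ and ends otherwise. We allow at most $M$ roots and steps in total.

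A step with no exclusions is a \emph{collision} if $i$ is free before the step, $j\ne i^+$, and the episode of $j$ has already been visited. We will repeatedly use the following consequence of the definitions:
\begin{equation}\label{eq:stayfree}
\parbox{0.85\textwidth}{\emph{Such a step from a free index $i$, if it is not a collision, leads to $i^+$ or to an unvisited episode. Its head is free after the step.}}
\end{equation}

\begin{lem}\label{lem:collision}
Under the joint law of the data and the draws, an exploration has at least $k$ collisions with probability at most $p^k$, for every real $k\ge0$.
\end{lem}

\begin{proof}
Given the data, the probability of producing a specified list with edge set $E$ is a deterministic multiple of $\chi_E$. Given only that list, a step from $i$ with no exclusions therefore adds the edge $(i,j)$ with probability $\E[\chi_E\chi(i,j)]/(K\E\chi_E)$. The visited episodes contain at most $MH$ indices. By Lemma \ref{lem:free}(a), each step is a collision with conditional probability at most $2MH\delta/K$. Take a union bound over the times of $\lceil k\rceil$ collisions, and use $p\le1$.
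\end{proof}

\subsection{Proof of Theorem \ref{thm:avg}}\label{sec:avg}

A path $J_0,\dots,J_t$ is \emph{simple} if every step either goes from an index $i$ to $i^+$ or enters an episode that the path has not visited. A simple path has distinct indices.

\begin{prop}\label{prop:moment}
Let $g$ be an innovation with $\|g\|\le1$. Let $G$ be one of the variables
\[
\hE_i\big[g(J_t)\mathbf 1\{J_0,\dots,J_t\text{ is simple}\}\big]\quad(i\in\I,\ L\le t\le2L),\qquad\hE_{\nu_0}g(J_t)\quad(1\le t\le2L).
\]
Then $\|G\|_q\le L(4MH\delta+\sqrt p)+2/n$.
\end{prop}

\begin{proof}
Consider the first type. Run $q$ paths $J^1,\dots,J^q$ of length $t$ from $i$, independently given the data. Let $\mathcal S$ be the event that all survive and are simple. Writing $E$ for the edge set of a tuple of paths, we have
\[
\E G^q=\sum K^{-qt}\,\E\Big[\chi_E\prod_{v=1}^qg(j^v_t)\Big],
\]
where the sum is over all $q$-tuples $(j^v)$ of simple index sequences starting at $i$. Call a path \emph{isolated} if its last index is free in $E$ and is not the last index of another path. Isolated paths end in distinct episodes, and the factors $g(j_t^v)$ of the other paths do not involve the futures of these endpoints. A tuple has probability $K^{-qt}\E\chi_E$. If $\mathsf N$ denotes the number of paths that are not isolated, Lemma \ref{lem:free}(b) gives
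\begin{equation}\label{eq:moment}
\E G^q\le\E\big[(4MH\delta)^{q-\mathsf N}\mathbf 1_{\mathcal S}\big].
\end{equation}

\emph{Step 1: each path has a private episode.} Call $s\in\{1,\dots,L\}$ a \emph{cut} of path $v$ if no other path visits the episode of $J^v_s$. The episodes visited by the other paths contain at most $2qHL$ transitions. Apply Lemma \ref{lem:escape} to this set, conditionally on the data and the other paths. Together with Lemma \ref{lem:return}, this gives
\begin{equation}\label{eq:nocut}
\PP(\mathcal S,\text{ some path has no cut})\le(q+1)n^{-q}.
\end{equation}

\emph{Step 2: paths that are not isolated force collisions.} Fix $s_1,\dots,s_q\in\{1,\dots,L\}$. Generate the paths as an exploration in two phases. In the first, run each path $v$ up to time $s_v$. In the second, complete the paths one after another. We claim that if $\mathcal S$ occurs and each $s_v$ is a cut of path $v$, then the second phase has at least $\mathsf N/2$ collisions.

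Each path resumes at a free index, because it is simple and the episode is private. Call a path \emph{clean} if it has no collision in the second phase. The number of paths that are not clean is at most the number of collisions. It remains to assign distinct collisions to the clean paths that are not isolated.

Let $j$ be the last index of such a path. By \eqref{eq:stayfree}, when the path is completed, $j$ is free and no other path has visited its episode. In particular, different clean paths end in different episodes. As the path is not isolated, a later path steps onto some $j'\succeq j$. Consider the first such arrival. The index $j'$ is free immediately after it.

The arrival step cannot be a non-collision step from a free index. The episode has been visited, so such a step would come from the predecessor of $j'$. As the arrival is the first one, this predecessor would be $\prec j$. It would then not be free, because $j$ is a head.

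Now take the last moment before the arrival at which the later path, in the second phase, stood at a free index. By \eqref{eq:stayfree} and the preceding paragraph, the step taken at that moment is a collision. The arrival is the first time after this collision at which that path is again at a free index. Thus the collision determines $j'$, hence the episode of $j$, and hence the clean path. The claim follows.

\emph{Step 3: summation.} By Lemma \ref{lem:collision} and a union bound over $(s_1,\dots,s_q)$,
\[
\PP(\mathcal S,\text{ all paths have cuts},\ \mathsf N=k)\le L^qp^{k/2}.
\]
With \eqref{eq:moment} and \eqref{eq:nocut}, we obtain $\E G^q\le L^q(4MH\delta+\sqrt p)^q+(q+1)n^{-q}$. Since $q$ is even, this proves the bound.

For the second type, start path $v$ at $o_v$ and let $\mathcal S$ require only survival. Then \eqref{eq:moment} holds as before. Each root is free and its episode is private, so Step 1 is unnecessary. Steps 2 and 3 apply with $s_1=\dots=s_q=0$.
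\end{proof}

Let $\psi(i)$ be the $\hP_i$-probability that the path makes a move violating simplicity within $2L$ steps. Call $i$ \emph{good} if $\psi(i)\le e\sqrt p$.

\begin{prop}\label{prop:good}
On $\Omega_0$, outside an event of probability at most $2ne^{-q}$,
\[
\max_{i\in\I}\hP_i(\text{none of }J_1,\dots,J_L\text{ is good})\le1/n .
\]
\end{prop}

\begin{proof}
Fix $i$. We explore a tree whose nodes are labeled by indices, with root label $i$. The children of a node labeled $j$ are drawn from $N(\bar Y_j)$ without replacement. The shape of the tree is chosen so that, on $\Omega_0$, at least $q$ visited indices are free when it is complete.

If $K\ge(q+1)H$, take depth $\ell=1$ and $(q+1)H$ children. They meet at least $q$ episodes other than that of $i$. The latest child in each of these is free.

If $K<(q+1)H$, give each node $K_0$ children. Let $V_k$ be the set of labels at depths $1,\dots,k$, where $k=O(\log\lambda)$. Among the points $\bar Y_j$ with $j$ at a depth less than $k$, take a maximal set $F$ with mutual distances greater than $2h$. Then $K|F|\le e^{\sqrt\lambda}$. On $\Omega_0$ the corresponding sets of children are disjoint, so $|V_k|\ge K_0|F|$. Also, $Z_j$ is within $3h$ of $F$ for every $j\in V_k$.

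Suppose that $j\in V_k$ is not free in the tree of depth $k$. If there is a tail $j'\succeq j$, then $\bar Y_{j'}$ is within $2h$ of $F$. If there is a head $j'\succ j$, then $Z_{j'}$ is within $3h$ of $F$, and $X_{j'}=Y_{j''}$ for some $j''\succeq j$. In both cases $j$ returns to $F$. So at most $\kappa|F|\le(\kappa/K_0)|V_k|$ elements of $V_k$ are not free. These include all of $V_{k-1}$, which gives $|V_k|\ge(K_0/\kappa)|V_{k-1}|$. The number of free elements is thus at least $(1-\kappa/K_0)(K_0/\kappa)^{k-1}$. It exceeds $q$ at a deterministic depth $\ell=O(\log\lambda)$.

In both cases the tree has $\Theta=\lambda^{O(1)}$ nodes, and $\Theta$ does not depend on $L$. Choose $a_0$ so that $L\ge2\Theta\ell\lambda$. If the tree is completed and has $q$ free visited indices, select the first $q$ in the order of $\I$. They lie in distinct episodes. Let $\mathcal B$ be the event that this selection is possible and no selected index is good.

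Run an independent path of length $2L$ from each selected index. Reveal these paths in turn. Stop each at its first collision, and skip a path if its starting index is no longer free. By \eqref{eq:stayfree}, a path that is not skipped and violates simplicity has a collision. Only collisions can cause a later path to be skipped, and each causes at most one skip. So if all $q$ paths violate simplicity, there are at least $q/2$ collisions. Lemma \ref{lem:collision} gives $(e\sqrt p)^q\,\PP(\mathcal B)\le p^{q/2}$, that is, $\PP(\mathcal B)\le e^{-q}$.

By Markov's inequality and a union bound, outside an event of probability $2ne^{-q}$ we have $\PP(\mathcal B\mid\text{data})\le1/2$ for every root $i$. On $\Omega_0$ the tree then contains a good index below its root with probability at least $1/2$. Each branch has the law of a resampled path, so
\[
\hP_i(\text{one of }J_1,\dots,J_\ell\text{ is good})\ge1/(2\Theta)\qquad\text{for all }i.
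\]
Applying the Markov property $2\Theta\lambda$ times gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:avg}]
For an innovation $g$, let $\Xi(g)$ be the largest absolute value of the variables in Proposition \ref{prop:moment}. There are at most $n^2$ of them, and $n^{2/q}\le2$. Moreover, $\delta\le A\lambda^6b^\alpha$ and $\sigma\ge\sqrt{b^d/K}=n^{-1/2}$. Hence $\|\Xi(g)\|_q\le\lambda^C\sigma\|g\|$. By the inequalities of Minkowski and Markov,
\begin{equation}\label{eq:xi}
\sum_k\Xi(g_k)\le e\lambda^C\sigma\sum_k\|g_k\|
\end{equation}
outside an event of probability $e^{-q}$.

Assume that $\Omega_0$ and the conclusion of Proposition \ref{prop:good} hold. For good $j$ and $L\le t\le2L$, we have $|\hE_jg(J_t)|\le\Xi(g)+e\sqrt p\,\|g\|$. The strong Markov property at the first good index gives
\[
|\hE_ig(J_{2L})|\le\Xi(g)+(e\sqrt p+1/n)\|g\|\qquad\text{for all }i\in\I .
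\]
Conditioning on $J_{t-2L}$ extends this bound to $|\hE_xg(J_t)|$ for every $x$ and $t>2L$, and hence to the initial law $\nu_0$. For $t\le2L$, we have $|\hE_{\nu_0}g(J_t)|\le\Xi(g)$ by definition. Thus $\err(g)\le\Xi(g)+\lambda^C\sigma\|g\|$. Combine this with \eqref{eq:xi}, and note that $(2n+1)e^{-q}\le n^{-\log n}$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:threshold}(a) and \ref{thm:rate}}\label{sec:values}

Consider the innovations
\[
g_1(z,r,y)=r-Q_1(z),\qquad g_{k+1}(z,r,y)=Q_k(\bar y)-Q_{k+1}(z).
\]
For $0\le s<t$ we have the telescoping identity
\begin{equation}\label{eq:telescope}
R_{J_t}-Q_{t-s}(\bar\xi_s)=\sum_{k=1}^{t-s}\Big(g_k(J_{t-k+1})+Q_k(Z_{J_{t-k+1}})-Q_k(\bar\xi_{t-k})\Big).
\end{equation}
On $\Omega_0$, the two arguments of $Q_k$ on the right are within distance $h$.

\begin{proof}[Proof of Theorem \ref{thm:rate}]
We have $\|g_1\|\le1$ and $\|g_{k+1}\|\le\Lip(Q_k)$, so $\sum_k\|g_k\|\le1+A$. Take $s=0$ in \eqref{eq:telescope}, take expectations, and average over $t\le T$. On $\Omega_0$ this gives
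\begin{align*}
|\mh_T(\nu_0)-m_T(\nu_0)|&\le\sum_k\err(g_k)+Ah,\\
|\mh_T(x)-m_T(x)|&\le\sum_k\err(g_k)+Ah+\frac{2L(1+A)}T .
\end{align*}
The last term accounts for the innovations evaluated at times up to $2L$. The bounds pass to the limit $T=\infty$. Apply Theorem \ref{thm:avg}, use $h\le\lambda^{6/d}b$, and adjust $a$ and $\gamma$. Since $\Omega_0$ does not depend on $u$, a family of policies adds at most $n^{(\log n)/2}n^{-\log n}$ to the failure probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}(a)]
Let $\omega_k$ be the modulus of continuity of $Q_k$, and put $\Delta_\ell=\sum_{k\le\ell}(\err(g_k)+\omega_k(h))$. For fixed $\ell$, Theorem \ref{thm:avg} shows that $\Delta_\ell\to0$ in probability. On $\Omega_0$, \eqref{eq:telescope} gives
\begin{equation}\label{eq:block}
|\hE R_{J_{s+k}}-\hE Q_k(\bar\xi_s)|\le\Delta_\ell\qquad(1\le k\le\ell).
\end{equation}
This holds for all $s\ge0$ if the path starts from $\nu_0$, and for all $s\ge2L$ if it starts from any $x$.

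Given $\eta\in(0,1)$, choose $\ell$ such that $|m_T(x)-m_\infty|\le\eta$ for all $x$ and all $T\ge\ell$. By \eqref{eq:block}, the expected average of the $\ell$ rewards following any such time $s$ is within $\eta+\Delta_\ell$ of $m_\infty$. Splitting time into blocks gives $\sup_x|\mh_\infty(x)-m_\infty|\le\eta+\Delta_\ell$. It also gives $|\mh_T(\nu_0)-m_T(\nu_0)|\le3\eta+\Delta_\ell$ for $T\ge\ell/\eta$. For smaller $T$, \eqref{eq:block} with $s=0$ bounds this error by $\Delta_{\lceil\ell/\eta\rceil}$. Let $n\to\infty$ and then $\eta\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:threshold}(b) and (c)}\label{sec:collapse}

Take $\X=\TT^D$, $\U=\TT^{d-D}$, $u\equiv0$ and $\nu_0$ uniform, and let $\Gamma$ be the graph of $u$. Write $|y|=\rho(y,0)$. The system is
\[
Y=X+\zeta,\qquad R=(|\zeta|-1/4)_+,
\]
where $\zeta$ has density proportional to $|y|^{\alpha-D}$. The data are episodes of one transition with uniform $Z_j$. The density of $\zeta$ is bounded below and nonincreasing in $|y|$. The chain is therefore uniformly ergodic, and
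\begin{equation}\label{eq:volume}
\PP(\zeta\in V)\le C\operatorname{vol}(V)^{\alpha/D}\qquad\text{for every Borel set }V.
\end{equation}
Every $Q_t$ equals the constant $m_\infty=\E R>0$. Hence Assumptions \ref{ass:dim}--\ref{ass:lip} hold. The system is generated by random isometries, so its dynamics are also of the equicontinuous type considered in \cite{gor23}. In what follows $K\le D/\alpha$ is fixed.

\begin{proof}[Proof of (b)]
Choose a grid of order $b^{-D}$ points of $\X$ with mutual distances greater than $6b$. Call a grid point $y$ \emph{regular} if $B(\bar y,b)$ contains exactly $K$ of the $Z_j$ and $B(\bar y,3b)$ contains no others. In that case $N(\bar x)=N(\bar y)$ for all $x\in B(y,b)$.

Since $nb^d=K$, the Poisson limit shows that the probability of being regular tends to a positive constant. The probability that two given grid points are both regular is the same for all pairs and tends to the square of that constant. By Chebyshev's inequality, with probability tending to one there are at least $cb^{-D}$ regular points. From now on we condition on values of $(Z_j)$ for which this and \eqref{eq:counts} hold. The successors $Y_j$ remain independent.

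For regular $y$, call $N(\bar y)$ a \emph{trap} if $Y_j\in B(y,b)$ for all $j\in N(\bar y)$. A path never leaves a trap, and all its rewards vanish once $2b<1/4$. Each regular point yields a trap with probability at least $cb^{K\alpha}$, independently of the others. A trap therefore exists with probability at least $1-\exp(-cb^{K\alpha-D})\ge1-e^{-c}$. At its center $\mh_\infty(y)=0$.
\end{proof}

\begin{proof}[Proof of (c)]
Keep the conditioning, and let $w_1=\lfloor b^{-(D+K\alpha)/2}\rfloor$. The \emph{search} from $j\in\I$ starts with $j$ discovered. Each step reveals the successor $Y_i$ of a discovered index $i$ not yet treated and discovers $N(\bar Y_i)$. The search ends when all discovered indices have been treated. If $j$ belongs to a recurrent class, the search discovers exactly this class, and the number of steps equals its size.

We arrange the steps in blocks of $K+1$. Suppose that the first successor in a block lands in $B(y,b)$ for a regular $y$ with no index of $N(\bar y)$ previously discovered. Then the other $K$ steps of the block treat $N(\bar y)$. All remaining choices follow a fixed order.

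\emph{There are no large classes.} During the first $w_1$ steps, at least $cb^{-D}$ regular points have no discovered neighbor. As the density of $\zeta$ is bounded below, each block finds a trap with conditional probability at least $cb^{K\alpha}$. The probability of lasting $w_1$ steps without finding a trap is at most $\exp(-cw_1b^{K\alpha})=o(1/n)$. A recurrent class that contains a trap equals that trap. A union bound over $j$ thus excludes classes with at least $w_1$ elements.

\emph{There are no classes of intermediate size.} Call a step a \emph{repeat} if $N(\bar Y_i)$ contains a previously discovered index $i'$. This forces $\rho(Y_i,X_{i'})\le h$. By \eqref{eq:volume}, each of the first $w_1$ steps is a repeat with conditional probability at most
\[
\pi=C(w_1h^D)^{\alpha/D}\le n^{-c}.
\]
Every other step discovers $K\ge2$ new indices. A search that ends after $w$ steps has discovered $w$ indices, so it has at least $(w+1)/2$ repeats. For $w\le w_1$ this has probability at most $(2\sqrt\pi)^w$. The sum over $w\ge w_0$ is $o(1/n)$ if the constant $w_0$ is large. Hence, with probability tending to one, all recurrent classes have fewer than $w_0$ elements.

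\emph{The small classes carry no reward.} Suppose that such a class contains an index $i$ with $R_i>0$, and take $j\in N(\bar Y_i)$. The search from $j$ has fewer than $w_0$ steps. One of them reveals a jump longer than $1/4$ that lands within $h$ of $X_j$. Any given step does this with conditional probability at most $Ch^D$, because the density of $\zeta$ is bounded on $\{|y|>1/4\}$. The class has at least two elements, so there are at least two repeats, and some other step is a repeat. For a given $j$, all this has probability at most $Cw_0^2h^D\pi$.

The point $Z_j$ is within $h$ of $\Gamma$, and by \eqref{eq:counts} there are at most $C\lambda^6h^{-D}$ such indices. The total probability is $O(\lambda^6\pi)=o(1)$. So, with probability tending to one, the reward vanishes on every recurrent class, and $\mh_\infty\equiv0$.
\end{proof}

\section{Conclusion}

The number of neighbors that a resampling simulator needs is set by the dimensions of the state and the noise, and it need not grow with the amount of data or the length of the simulation. Once $K>D/\alpha$, KNNR is consistent at all horizons, and for $\alpha\ge1$ it attains the minimax exponent.

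The results have some limitations. They require atomless noise, two-sided coverage and a stationary target policy, so they do not contain the fixed-horizon theorem of \cite{gor23}. The powers of $\log n$ have not been optimized. For $\alpha<1$ the term $b^\alpha$, which comes from the dependence within episodes, leaves a gap between Theorems \ref{thm:rate} and \ref{thm:minimax}. It would also be of interest to treat a single record without discarding gaps, and to find the corresponding thresholds for rank-dependent weights and for the probabilities of rare events.

\begin{small}
\begin{thebibliography}{99}
\bibitem{ai06} A. Abadie and G. W. Imbens. Large sample properties of matching estimators for average treatment effects. \emph{Econometrica}, 74:235--267, 2006.
\bibitem{abp20} L. Addario-Berry, B. Balle and G. Perarnau. Diameter and stationary distribution of random $r$-out digraphs. \emph{Electronic Journal of Combinatorics}, 27(3), 2020.
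\bibitem{bcs18} C. Bordenave, P. Caputo and J. Salez. Random walk on sparse random digraphs. \emph{Probability Theory and Related Fields}, 170:933--960, 2018.
\bibitem{bb01} T. A. Buishand and T. Brandsma. Multisite simulation of daily precipitation and temperature in the Rhine basin by nearest-neighbor resampling. \emph{Water Resources Research}, 37:2761--2776, 2001.
\bibitem{fonteneau} R. Fonteneau, S. Murphy, L. Wehenkel and D. Ernst. Model-free Monte Carlo-like policy evaluation. In \emph{AISTATS}, 2010.
\bibitem{gor23} M. Giegrich, R. Oomen and C. Reisinger. $K$-nearest-neighbor resampling for off-policy evaluation in stochastic control. arXiv:2306.04836, 2023.
\bibitem{gor24} M. Giegrich, R. Oomen and C. Reisinger. Limit order book simulation and trade evaluation with $K$-nearest-neighbor resampling. arXiv:2409.06514, 2024.
\bibitem{ku20} N. Kallus and M. Uehara. Doubly robust off-policy value and gradient estimation for deterministic policies. In \emph{NeurIPS}, 2020.
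\bibitem{ls96} U. Lall and A. Sharma. A nearest neighbor bootstrap for resampling hydrologic time series. \emph{Water Resources Research}, 32:679--693, 1996.
\bibitem{ls10} E. Lubetzky and A. Sly. Cutoff phenomena for random walks on random regular graphs. \emph{Duke Mathematical Journal}, 153:475--510, 2010.
\bibitem{lucente} D. Lucente, J. Rolland, C. Herbert and F. Bouchet. Coupling rare event algorithms with data-based learned committor functions using the analogue Markov chain. arXiv:2110.05050, 2021.
\bibitem{ma21} C. Ma, B. Zhu, J. Jiao and M. J. Wainwright. Minimax off-policy evaluation for multi-armed bandits. arXiv:2101.07781, 2021.
\bibitem{og02} D. Ormoneit and P. Glynn. Kernel-based reinforcement learning in average-cost problems. \emph{IEEE Transactions on Automatic Control}, 47:1624--1636, 2002.
\bibitem{pp02} E. Paparoditis and D. N. Politis. The local bootstrap for Markov processes. \emph{Journal of Statistical Planning and Inference}, 108:301--328, 2002.
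\bibitem{pty23} F. Portier, L. Truquet and I. Yamane. Nearest neighbor sampling for covariate shift adaptation. arXiv:2312.09969, 2023.
\bibitem{robins09} J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart. Semiparametric minimax rates. \emph{Electronic Journal of Statistics}, 3:1305--1321, 2009.
\bibitem{sharpnack} J. Sharpnack. Weak consistency of the 1-nearest neighbor measure with applications to missing data. arXiv:1902.02408, 2019.
\bibitem{zl23} P. Zhao and L. Lai. Minimax optimal $Q$ learning with nearest neighbors. arXiv:2308.01490, 2023.
\end{thebibliography}

\appendix
\section{Proof of Theorem \ref{thm:minimax}}

We use iid episodes of one transition. The next state has a law $\nu$ that does not depend on $z$, and the reward is an independent Bernoulli variable with mean $Q_1(z)$. Then $Q_t$ is constant for $t\ge2$, and $m_\infty=\int Q_1(x,0)\,\nu(dx)$. In each of the two cases below we construct two priors on $\mathcal P$ with the following properties. The total variation distance between the resulting laws of the data tends to zero. With probability tending to one, the values of $m_\infty$ lie in two sets at distance at least of order $n^{-\beta-\eta/2}$. An estimator with error below $n^{-\beta-\eta}$ would distinguish the priors, so the theorem follows.

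\paragraph{The case $\alpha<2$}
Let $\nu$ be the product of $D$ self-similar Cantor measures of dimension $\alpha/D$, or Lebesgue measure if $\alpha=D$. Then $\nu(B(y,r))\le Cr^\alpha$, and the support $\Sigma$ of $\nu$ is covered by $Cr^{-\alpha}$ balls of radius $r$. Let the $Z_j$ be uniform and put $r=n^{-\beta-\eta/2}$. Compare the two systems with
\[
Q_1(z)=\tfrac12\qquad\text{and}\qquad Q_1(z)=\tfrac12+\big(r-\rho(z,\Sigma\times\{0\})\big)_+ .
\]
Both belong to $\mathcal P$, and their values differ by $r$. The two reward functions differ by at most $r$, on a set of volume at most $Cr^{d-\alpha}$. The Kullback--Leibler divergence between the laws of the data is therefore at most $Cnr^{2+d-\alpha}\to0$. Pinsker's inequality completes this case.

\paragraph{The case $\alpha\ge2$}
Let $\nu$ be uniform and $r=1/\lceil n^{1/d+\eta/2}\rceil$. Partition $\TT^D\times[-r/2,r/2]^{d-D}$ into $r^{-D}$ cubes $C_i$ of side $r$. Halve each cube along the first coordinate into $C_i^+$ and $C_i^-$, and let $f_i(z)=\rho(z,S\setminus C_i^+)$. Then $\int f_i(x,0)\,dx=c_0r^{D+1}$ for a constant $c_0>0$.

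Fix an integer $k$ so large that $r^{-D}(nr^d)^k\to0$. Let $\vartheta_i$ be independent $\operatorname{Binomial}(k,1/2)$ variables, and put $\tau_i=\vartheta_i/(2k)\in[0,1/2]$. Give $Z_j$ the density $1\pm\tau_i$ on $C_i^\pm$ and $1$ elsewhere. For a sign $s\in\{-1,1\}$, set
\[
Q_1=\frac12+s\sum_i\frac{(-1)^{\vartheta_i}}{1+\tau_i}\,f_i .
\]
The density lies in $[1/2,3/2]$ and $\Lip(Q_1)\le2$. Each sign therefore defines a prior on $\mathcal P$.

An observation $(Z,R)$ with $Z\in C_i^+$ has likelihood $(1+\tau_i)/2+(2R-1)s(-1)^{\vartheta_i}f_i(Z)$. One with $Z\in C_i^-$ has likelihood $(1-\tau_i)/2$. A product of fewer than $k$ such factors has the form $\pi_0(\vartheta_i)+s(-1)^{\vartheta_i}\pi_1(\vartheta_i)$, where $\pi_0$ and $\pi_1$ are polynomials of degree less than $k$ that do not depend on $s$. The $k$th finite difference of $\pi_1$ vanishes, so $\E[(-1)^{\vartheta_i}\pi_1(\vartheta_i)]=0$. The two mixture densities thus agree on all samples in which every cube has fewer than $k$ observations. Each cube has probability $r^d$, so the total variation distance is at most $r^{-D}(nr^d)^k\to0$.

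Finally, by the law of large numbers, $(m_\infty-1/2)/r$ converges in probability to
\[
s\,c_0\,\E\,\frac{(-1)^{\vartheta_1}}{1+\vartheta_1/(2k)}=s\,c_0\,\frac{2k}{2^k}\int_0^1x^{2k-1}(1-x)^k\,dx .
\]
The integral is positive, so the values under the two priors are separated by a constant multiple of $r$. \qed
\end{small}

\end{document}
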